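\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Consistency for the GAN Estimator\\ of Lipschitz Optimal Transport Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gonz\'alez-Sanz, De Lara, B\'ethune and Loubes showed that a Lipschitz generative adversarial network, trained with the quadratic transportation cost, converges uniformly and almost surely to the optimal transport map. This paper gives an elementary proof of their theorem. We bound the loss from above using one generator, the true map, and from below using one discriminator, the Kantorovich potential. The difference of the two bounds controls the estimation error. No auxiliary minimax estimator, extraction of subsequences or uniqueness argument is needed, and the required facts on neural approximation and empirical measures are proved in full. The same computation gives a rate of convergence and shows that the penalty weight may be kept constant.
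\end{abstract}

\section{Introduction}

Let $P$ and $Q$ be probability distributions on $\R^d$ with densities and finite second moments. Among the maps $T$ that push $P$ forward to $Q$, written $T_\sharp P=Q$, the \emph{optimal transport map} $T_0$ is the one minimizing
\[
\int\norm{x-T(x)}^2\dd P(x).
\]
It is determined $P$-almost everywhere and is the gradient of a convex function \citep{cuesta,brenier}. In statistics, it has to be recovered from the empirical measures $P_n$ and $Q_n$ of i.i.d.\ samples $x_1,\ldots,x_n\sim P$ and $y_1,\ldots,y_n\sim Q$.

Guarantees are available for wavelet estimators \citep{hutter}, plug-in estimators \citep{manole}, entropic estimators \citep{pooladian} and, recently, neural networks regressed on the empirical transport plan \citep{kim}. We are concerned with the generative adversarial network (GAN) of \citet{source}, which builds on \citet{black}. Given classes $\cG_n$ and $\cD_n$ of Lipschitz networks and a weight $\lambda_n>0$, their estimator $G_n$ minimizes over $\cG_n$ the loss
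\begin{equation}\label{gan}
\cL_n(G):=\norm{I-G}^2_{L^2(P_n)}+\lambda_n\sup_{D\in\cD_n}\int D\dd(G_\sharp P_n-Q_n).
\end{equation}
Their main theorem states that $\norm{G_n-T_0}_\infty\to0$ almost surely.

The original proof is the only one we know of. It compares $G_n$ with a neural approximation of the minimax estimator of \citet{hutter}, so it depends on the risk analysis of that estimator, as well as on entropy bounds for Lipschitz classes. It then extracts a convergent subsequence of generators, shows that the limit is feasible and optimal, and identifies it by uniqueness of $T_0$.

Our proof is a direct computation. There is an explicit Lipschitz function $\psi$, a Kantorovich potential, such that
\[
y\mapsto\norm{x-y}^2+\psi(y)
\]
is minimal at $T_0(x)$ and grows quadratically away from it. Once $\lambda_n$ exceeds the Lipschitz constant of $\psi$, the adversary in \eqref{gan} can play $\psi/\lambda_n$, up to a small error. Every generator then pays the cost of $T_0$ plus a multiple of its squared distance to $T_0$, again up to small errors. A network close to $T_0$ pays little more than the cost of $T_0$. Hence the minimizer is close to $T_0$.

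The ingredients have well-known origins. The quadratic growth underlies the stability inequalities of \citet[Proposition~3.3]{gigli} and \citet[Proposition~3.1]{li}, which concern competitors with exact marginals and are the results closest to our argument. Related inequalities appear in \citet{hutter}, in \citet{manole}, and in the duality-gap bounds of \citet{fan} for neural solvers. That a finite weight suffices once it dominates a Lagrange multiplier, here $\psi$, is the principle of exact penalization \citep{exact}. Our contribution is to observe that these two ideas, applied to the empirical loss \eqref{gan}, replace both the auxiliary estimator and the limiting argument.

\paragraph{Outline.}
\begin{enumerate}
\item Section~\ref{sec:nn} describes GroupSort networks and approximates Lipschitz functions by an explicit formula.
\item Section~\ref{sec:gan} gives the assumptions, introduces $\psi$ and states the consistency theorem.
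\item The appendices contain the proofs. They use no result of \citet{source}.
\end{enumerate}

\paragraph{Notations.} We write $\norm{\cdot}$ for the Euclidean norm, $B_r$ for the closed ball of radius $r$ about the origin, $\mathcal P_{B_r}$ for the projection onto it, and $I$ for the identity map. The support of $P$ is $\Omega_P$. For a map $F$, we set $\norm{F}_{L^2(\mu)}^2:=\int\norm{F}^2\dd\mu$ and $\norm{F}_\infty:=\sup_{x\in\Omega_P}\norm{F(x)}$. An $\eta$-net of a set is a subset that comes within distance $\eta$ of each of its points. The dimension $d$ and a constant $L\ge2$ are fixed throughout.

\section{Lipschitz neural networks}\label{sec:nn}

\subsection{Multivariate GroupSort neural networks}

The GroupSort activation $\sigma_2$ of \citet{anil} replaces each successive pair $(a,b)$ of coordinates by $(\max(a,b),\min(a,b))$. A network of depth $l$ is a map $N=h_l\circ\cdots\circ h_1:\R^d\to\R^p$ with
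\[
h_1(x)=W_1x+b_1,\qquad h_i(x)=W_i\sigma_2(x)+b_i\quad(2\le i\le l).
\]
Its hidden layers have even widths, whose sum is its size. The parameters are constrained as follows.
\begin{description}
\item[(C)] The rows of $W_1$ have Euclidean norm at most $1$, the rows of $W_2,\ldots,W_l$ have $\ell^1$ norm at most $1$, and the entries of the offsets $b_i$ lie in $[-C,C]$.
\end{description}
Let $\cN^p_C(l,s)$ be the class of such networks with depth at most $l$ and size at most $s$.

Under (C), the layer $h_1$ is $1$-Lipschitz from the Euclidean norm to the maximum norm, and the other layers are $1$-Lipschitz for the maximum norm. Thus \emph{each coordinate of $N$ is $1$-Lipschitz, and $N$ is $\sqrt p$-Lipschitz.} \citet{source} state the constant $1$ in place of $\sqrt p$. The network $x\mapsto(x_1,\ldots,x_1)$ shows that the factor is needed (see also \citealp[Appendix~B]{han}), but it does not affect their theorem.

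\subsection{Approximating Lipschitz continuous functions}

A real $1$-Lipschitz function $g$ on a set $A$ satisfies
\begin{equation}\label{mcshane}
g(x)=\inf_{z\in A}\big\{g(z)+\norm{x-z}\big\}=\inf_{z\in A}\,\max_{\norm u=1}\big\{g(z)+\ip u{x-z}\big\},
\end{equation}
and the right-hand side is a $1$-Lipschitz extension of $g$ to $\R^d$ \citep{mcshane}. Restricting $z$ and $u$ to finite sets turns this formula into a network.

\begin{theorem}\label{approx}
There is a constant $c_0=c_0(d,L)$ with the following property. Let $A\subseteq B_L$ be nonempty, let $0<\eta\le1$, and let $g:A\to[-L,L]^p$ have $1$-Lipschitz coordinates. Then some $N\in\cN^p_{2L}(l,s)$, with
\[
l\le1+\log_2\big(c_0\eta^{1-2d}\big)\quad\text{and}\quad s\le2pc_0\eta^{1-2d},
\]
satisfies $\abs{N_j-g_j}\le\eta$ on $A$ for every $1\le j\le p$.
\end{theorem}

Computing maxima and minima by sorting is the idea of \citet{anil} and \citet[Proposition~1]{tanielian}. Starting from \eqref{mcshane} avoids the representation theory of piecewise-affine functions used in the latter paper. For a finer approximation theory of these networks, see \citet{gkl}.

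\section{GAN estimator}\label{sec:gan}

\subsection{Optimal transport setup}

We keep the hypotheses of \citet{source}, with their labels.
\begin{description}
\item[(S1)] The support $\Omega_P\subseteq B_L$ is a connected Lipschitz domain, on which the density of $P$ lies between $L^{-1}$ and $L$ almost everywhere.
\item[(S2)] There is a convex set $\tilde\Omega_P$ with Lipschitz boundary and $\Omega_P+B_{1/L}\subseteq\tilde\Omega_P\subseteq B_L$, on which $T_0=\nabla f_0$ for a differentiable convex function $f_0$. On this set, $T_0$ is of class $C^2$ with H\"older norm of order $2$ at most $L$, and the eigenvalues of $T_0'$ lie in $[L^{-1},L]$.
\end{description}
Of the bounds on $T_0$ in (S2), we only use that it is $L$-Lipschitz on $\tilde\Omega_P$ with values in $B_L$. From (S1), we only use that for some $\kappa>0$,
\begin{equation}\label{balls}
P(x+B_t)\ge\kappa t^d\qquad(x\in\Omega_P,\ 0\le t\le1).
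\end{equation}
Indeed, each point of the closure of a bounded Lipschitz domain is the vertex of a cone of fixed height and aperture contained in that closure \citep[Section~1.2.2]{grisvard}.

The potential announced in the introduction is
\[
\psi(y):=2f_0^*(y)-\norm y^2,\qquad\text{where}\quad f_0^*(y):=\sup_{z\in\tilde\Omega_P}\big\{\ip zy-f_0(z)\big\}.
\]

\begin{lemma}\label{potential}
Under (S2), the function $\psi$ is $4L$-Lipschitz on $B_L$, and for all $x\in\Omega_P$ and $y\in B_L$,
\begin{equation}\label{growth}
\norm{x-y}^2+\psi(y)\ \ge\ \norm{x-T_0(x)}^2+\psi(T_0(x))+\frac{\norm{y-T_0(x)}^2}{2L^2}.
\end{equation}
\end{lemma}

\subsection{GAN setup}

\citet{source} prescribe depths and sizes in $O(\cdot)$ notation, with implicit constants large enough for the networks to reach given accuracies. We write these prescriptions as lower bounds, in which $c=c(d,L)$ is a sufficiently large constant. No upper bound will be needed. Their offset bounds $C_n$ exceed the diameter of a set containing $B_L$, so they satisfy our requirement $C_n\ge2L$.

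\subsubsection{Discriminator}

\begin{description}
\item[(G1)] For a sequence $\epsilon_n\to0$ in $(0,1]$, we have $\cD_n=\cN^1_{C_n}(l_n,s_n)$ with
\[
C_n\ge2L,\qquad l_n\ge c\,d^2\log_2(2\sqrt d/\epsilon_n),\qquad s_n\ge c\,(2\sqrt d/\epsilon_n)^{d^2}.
\]
\end{description}
For probability measures $\mu,\nu$ on $B_L$, the Wasserstein-1 distance and its neural version are
\[
\W(\mu,\nu):=\sup_{g\text{ 1-Lipschitz}}\int g\dd(\mu-\nu),\qquad
\W_n(\mu,\nu):=\sup_{D\in\cD_n}\int D\dd(\mu-\nu).
\]
By \eqref{mcshane}, it does not matter whether $g$ is defined on $\R^d$ or only on a set carrying both measures. Under (G1),
\begin{equation}\label{D}
\max\{0,\W-2\epsilon_n\}\le\W_n\le\W.
\end{equation}
Indeed, $\cD_n$ contains $0$ and consists of $1$-Lipschitz functions. Moreover, since $2d-1\le d^2$, Theorem~\ref{approx} provides for each $1$-Lipschitz $g$ an element of $\cD_n$ within $\epsilon_n$ of $g-g(0)$ on $B_L$.

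\subsubsection{Generator}

\begin{description}
\item[(G2)] For a sequence $\varepsilon_n\to0$ in $(0,1]$, we have $\cG_n=\{\mathcal P_{B_L}\circ(LN):N\in\cN^d_{C'_n}(l'_n,s'_n)\}$ with
\[
C'_n\ge2L,\qquad l'_n\ge c\,d\log_2(2d/\varepsilon_n),\qquad s'_n\ge c\,d\,(2d/\varepsilon_n)^{d^2}.
\]
\end{description}
Generators are $L\sqrt d$-Lipschitz and take values in $B_L$. Apply Theorem~\ref{approx} to $T_0/L$ on $\Omega_P$ with $\eta=\varepsilon_n/(L\sqrt d)$. Since $\mathcal P_{B_L}$ is $1$-Lipschitz and fixes the values of $T_0$,
\begin{equation}\label{H}
\text{there exists }H_n\in\cG_n\text{ such that }\norm{H_n-T_0}_\infty\le\varepsilon_n.
\end{equation}
Depths and sizes enter the proof only through \eqref{D} and \eqref{H}, so any choice of constants that delivers these accuracies is covered. The loss $\cL_n$ has a minimizer, because it is continuous in the network parameters and these range over finitely many compact sets.

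\subsection{Main theorem}

Set
\[
r_n:=\begin{cases}n^{-1/d}&\text{if }d>2,\\ n^{-1/2}\log n&\text{if }d=2,\\ n^{-1/2}\sqrt{\log n}&\text{if }d=1.\end{cases}
\]
The last two assumptions of \citet{source} then read:
\begin{description}
\item[(G3)] $\lambda_n\to+\infty$ and $\lambda_nr_n\to0$.
\item[(G4)] $\lambda_n\varepsilon_n\to0$.
\end{description}

\begin{theorem}\label{main}
Assume (S1), (S2), (G1) and (G2), and let $G_n$ be any minimizer of $\cL_n$ over $\cG_n$. If $\lambda_n\ge4L$ for all large $n$, then almost surely
\begin{equation}\label{rate}
\norm{G_n-T_0}_\infty^{d+2}=O\big(\lambda_nr_n+\lambda_n\varepsilon_n+\epsilon_n\big).
\end{equation}
In particular, if (G3) and (G4) hold, then
\[
\norm{G_n-T_0}_\infty\xrightarrow[n\to+\infty]{a.s.}0.
\]
\end{theorem}

The last assertion is the theorem of \citet{source}. The three terms in \eqref{rate} tend to zero by (G3), (G4) and (G1) respectively. As in the original statement, $\epsilon_n$ may decay arbitrarily slowly.

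The bound \eqref{rate} also provides a rate, which that paper left open. With the constant weight $\lambda_n=4L$ and $\epsilon_n,\varepsilon_n=O(r_n)$, the uniform error is $O(r_n^{1/(d+2)})$. We do not claim that this rate is optimal.

The original statement leaves the domain of the supremum norm implicit. It has to be $\Omega_P$, because $P$ and $Q$ do not determine $T_0$ elsewhere. For example, take $P=Q$ uniform on $[-1,1]$, with $L=10$ and $\tilde\Omega_P=[-2,2]$. Both $x\mapsto x$ and $x\mapsto x+10^{-2}\max(x-1,0)^4$ are versions of $T_0$ satisfying (S2), and no estimator converges to both at $x=2$.

\section{Conclusion}

The consistency of the GAN estimator follows from testing its loss at the true map and at the Kantorovich potential. The argument uses neither the second derivatives of $T_0$ nor the strong convexity of $f_0$. It applies to any architecture satisfying \eqref{D} and \eqref{H} whose generators are uniformly Lipschitz with values in $B_L$. Like the original theorem, it concerns minimizers of the loss and does not address the convergence of a training algorithm.

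\appendix

\section{Proof of Theorem \ref{approx}}

First let $p=1$. Choose an $\eta/2$-net $Z$ of $A$ with $O(\eta^{-d})$ points, and an $\eta/(2L)$-net $U$ of the unit sphere with $O(\eta^{1-d})$ points. By repeating points, we may assume that $\abs Z$ and $\abs U$ are powers of two and that $M:=\abs Z\abs U$ satisfies $2\le M\le c_0\eta^{1-2d}$. Define
\[
N(x):=\min_{z\in Z}\,\max_{u\in U}\big\{g(z)+\ip u{x-z}\big\}.
\]
For $x\in A$, the inner maximum lies between $g(z)+\norm{x-z}-\eta$ and $g(z)+\norm{x-z}$. The lower bound is at least $g(x)-\eta$ for every $z$. The upper bound is at most $g(x)+\eta$ when $\norm{x-z}\le\eta/2$. Hence $\abs{N-g}\le\eta$ on $A$.

To realize $N$ as a network, let the first layer list the $M$ affine functions, grouped by $z$. Its rows are unit vectors and its offsets satisfy $\abs{g(z)-\ip uz}\le2L$. Each later layer keeps one entry of every sorted pair: the larger one in the first $\log_2\abs U$ rounds, and the smaller one in the remaining $\log_2\abs Z$ rounds. These layers have coordinate vectors as rows and zero offsets, so (C) holds with $C=2L$. The depth is $1+\log_2M$ and the size is $M+M/2+\cdots+2<2M$.

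For general $p$, run the $p$ scalar networks in parallel.\footnote{If depth and size are prescribed exactly, the network can be padded without changing its output. Insert layers with identity weights after the last hidden layer, which is harmless because $\sigma_2\circ\sigma_2=\sigma_2$, and then add unused pairs of neurons. Each inserted layer has $2p$ neurons, so logarithmic depths fit within the polynomial sizes of (G1) and (G2).}\qed

\section{Proof of Lemma \ref{potential}}

The function $f_0^*$ is finite, since $f_0$ is bounded below on $\tilde\Omega_P$ by any of its tangent planes. It is $L$-Lipschitz, as a supremum of affine functions with slopes in $B_L$. Since $\norm\cdot^2$ is $2L$-Lipschitz on $B_L$, the function $\psi$ is $4L$-Lipschitz there.

Fix $x\in\Omega_P$. Expanding the square gives
\[
\norm{x-y}^2+\psi(y)=\norm x^2+2\Phi(y),\qquad\text{where}\quad\Phi(y):=\sup_{z\in\tilde\Omega_P}\big\{\ip{z-x}y-f_0(z)\big\}.
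\]
By convexity of $f_0$, we have $\Phi(T_0(x))=-f_0(x)$. Given $y\in B_L$, put $v:=y-T_0(x)$ and $t:=1/(2L^2)$. As $\norm v\le2L$, the point $z=x+tv$ lies in $x+B_{1/L}\subseteq\tilde\Omega_P$. Using that $\nabla f_0=T_0$ is $L$-Lipschitz and that $Lt\le1$, we obtain
\[
\Phi(y)\ \ge\ t\ip vy-f_0(x)-t\ip v{T_0(x)}-\frac{Lt^2}2\norm v^2\ \ge\ \Phi(T_0(x))+\frac t2\norm v^2.
\]
Multiplying by $2$ and adding $\norm x^2$ yields \eqref{growth}.\qed

\section{Proof of Theorem \ref{main}}

Randomness enters only through the following classical estimate. For completeness we include its proof, which follows the multiscale method of \citet{dudley}; see also \citet{weed}.

\begin{lemma}\label{empirical}
Let $\mu_n$ be the empirical measure of $n$ independent draws from a distribution $\mu$ on $B_L$. Then $\W(\mu_n,\mu)=O(r_n)$ almost surely.
\end{lemma}

\begin{proof}
Let $\mathcal A_k$ be the partition of $[-L,L]^d$ into $2^{kd}$ dyadic cubes, and set $S_{n,k}:=\sum_{A\in\mathcal A_k}\abs{\mu_n(A)-\mu(A)}$. For a $1$-Lipschitz function $g$, let $g_k$ be equal on each cube of $\mathcal A_k$ to the value of $g$ at its center. Then $g_0$ is constant, and both $\abs{g-g_k}$ and $\abs{g_k-g_{k-1}}$ are at most $L\sqrt d\,2^{-k}$. Telescoping gives, for every $J\ge1$,
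\[
\W(\mu_n,\mu)\le L\sqrt d\,\Big(2^{-J}+\sum_{k=1}^J2^{-k}S_{n,k}\Big).
\]
Write $m=2^{kd}$. Then $S_{n,k}$ is the maximum of $\int\xi\dd(\mu_n-\mu)$ over the $2^m$ functions $\xi$ that take a constant value $\pm1$ on each cube. By the inequality of \citet{hoeffding}, each of these integrals exceeds $t>0$ with probability at most $e^{-nt^2/2}$. A union bound, as in the Bretagnolle--Huber inequality, gives
\[
\mathbb P\Big(S_{n,k}>\sqrt{(2m+4\log n)/n}\Big)\le(2/e)^m\,n^{-2}.
\]
This is summable over all pairs $(n,k)$. By the Borel--Cantelli lemma, almost surely none of these events occurs for $n$ large. Taking $J=\lceil d^{-1}\log_2n\rceil$, we get
\[
\W(\mu_n,\mu)=O\Big(n^{-1/d}+\sqrt{\frac{\log n}n}+\frac1{\sqrt n}\sum_{k=1}^J2^{k(d/2-1)}\Big).
\]
The last sum is $O(1)$ if $d=1$, $O(\log n)$ if $d=2$, and $O(n^{1/2-1/d})$ if $d>2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
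Take $n$ large enough that $\lambda_n\ge4L$, and set
\[
\tau_n:=\norm{I-T_0}^2_{L^2(P_n)},\qquad\delta_n:=\W({T_0}_\sharp P_n,Q_n).
\]
Both ${T_0}_\sharp P_n$ and $Q_n$ are empirical measures of $n$ independent draws from $Q$. By Lemma~\ref{empirical} and the triangle inequality, $\delta_n$ and $\W(P_n,P)$ are almost surely $O(r_n)$. The rest of the proof is deterministic.

\medskip\noindent\textbf{Step 1.} We bound the loss from above using the generator $H_n$ of \eqref{H}. For $x\in\Omega_P$, the points $x$, $H_n(x)$ and $T_0(x)$ lie in $B_L$, so $\norm{x-H_n(x)}^2\le\norm{x-T_0(x)}^2+4L\varepsilon_n$. Moreover, $\W_n({H_n}_\sharp P_n,Q_n)\le\W({H_n}_\sharp P_n,Q_n)\le\varepsilon_n+\delta_n$. Therefore
\begin{equation}\label{upper}
\cL_n(G_n)\le\cL_n(H_n)\le\tau_n+4L\varepsilon_n+\lambda_n(\varepsilon_n+\delta_n).
\end{equation}

\medskip\noindent\textbf{Step 2.} We bound the loss from below using $\psi$. Since $\lambda_n\ge4L$ and $\psi$ is $4L$-Lipschitz on $B_L$, \eqref{D} gives
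\[
\lambda_n\W_n({G_n}_\sharp P_n,Q_n)\ \ge\ 4L\,\W_n({G_n}_\sharp P_n,Q_n)\ \ge\ \int\psi\circ G_n\dd P_n-\int\psi\dd Q_n-8L\epsilon_n.
\]
Add $\norm{I-G_n}^2_{L^2(P_n)}$ and apply \eqref{growth} with $y=G_n(x)$:
\begin{align*}
\cL_n(G_n)&\ge\tau_n+\frac1{2L^2}\norm{G_n-T_0}^2_{L^2(P_n)}+\int\psi\dd({T_0}_\sharp P_n-Q_n)-8L\epsilon_n\\
&\ge\tau_n+\frac1{2L^2}\norm{G_n-T_0}^2_{L^2(P_n)}-4L\delta_n-8L\epsilon_n.
\end{align*}
On comparing with \eqref{upper}, the cost $\tau_n$ cancels and leaves
\begin{equation}\label{key}
\frac1{2L^2}\norm{G_n-T_0}^2_{L^2(P_n)}\le(\lambda_n+4L)(\varepsilon_n+\delta_n)+8L\epsilon_n.
\end{equation}

\medskip\noindent\textbf{Step 3.} We pass to the supremum norm. On $\Omega_P$, the function $e_n(x):=\norm{G_n(x)-T_0(x)}$ is bounded by $2L$ and is $K$-Lipschitz with $K:=L(1+\sqrt d)$. Hence $e_n^2$ is $4LK$-Lipschitz. Let $a_n:=\norm{G_n-T_0}_\infty$. Within distance $a_n/(2K)\le1$ of a point where $e_n$ is maximal, we have $e_n\ge a_n/2$. By \eqref{balls},
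\[
\kappa\Big(\frac{a_n}{2K}\Big)^d\Big(\frac{a_n}2\Big)^2\ \le\ \int e_n^2\dd P\ \le\ \norm{G_n-T_0}^2_{L^2(P_n)}+4LK\,\W(P_n,P).
\]
By \eqref{key}, the right-hand side is almost surely $O(\lambda_nr_n+\lambda_n\varepsilon_n+\epsilon_n)$, which proves \eqref{rate}. Under (G3) and (G4), we have $\lambda_n\ge4L$ eventually and this bound tends to zero.
\end{proof}

\end{document}
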